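# Full-Newton step interior-point methods for semidefinite optimization: matrix multiplication time and faster sparse algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semidefinite optimization with $n\times n$ matrices and $m$ equality constraints. We give a randomized primal-dual method which takes only full-Newton steps and permits any order of magnitude of the update parameter between $1/\sqrt n$ and a constant. The right-hand side of the Newton system is produced by a stochastic iteration during which the coefficient matrix stays fixed. From a well-centered starting point, the expected cost of halving the duality gap is $\tilde O(m^{\omega-1}n^2+n^4)$, where $\omega$ is any admissible exponent of matrix multiplication. For $m=\Theta(n^2)$ this is $\tilde O(m^\omega)$, which was previously known only for $\omega\ge 9/4$. If the constraint matrices have $O(n)$ nonzero entries in total, as in the maximum cut relaxation, a second implementation lowers the classical exponent $\omega+1/2$ to $\max\{(\omega+3)/2,\ \omega+0.34\}+o(1)$. The bounds count exact real operations, with the usual convention that a function of a symmetric matrix costs $\tilde O(n^\omega)$.

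**Keywords** Semidefinite optimization · Interior-point method · Full-Newton step · Search direction · Arithmetic complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 68W20

## 1 Introduction

Interior-point methods (IPMs) were extended from linear optimization (LO) to semidefinite optimization (SDO) by Nesterov and Nemirovskii [13] and by Alizadeh [2]. For matrices of order $n$ they halve the duality gap in $O(\sqrt n)$ iterations, each of which forms and solves a new Newton system.

Many search directions have been proposed for these methods. Darvay [5] obtained a family of directions by applying a function $\varphi$ to the centering equation, and Wang and Bai [21] carried the choice $\varphi(t)=\sqrt t$ over to SDO. Darvay, Papp and Takács [6] analysed $\varphi(t)=t-\sqrt t$ for LO, where the scaled iterates have to stay above $\frac12$. Their proof uses an update parameter of order $1/\sqrt n$, whereas their experiments take full-Newton steps with constant update parameters. All these directions have the same coefficient matrix and differ only in the right-hand side. This raises the question whether a better right-hand side can make long full steps provably safe, and whether it can be computed cheaply enough to lower the total complexity.

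We recall the known costs of halving the gap for $m$ constraints, omitting subpolynomial factors. Jiang et al. [11] obtained

$$\sqrt n\,(mn^2+m^\omega+n^\omega), \tag{1.1}$$

and Huang et al. [10] obtained

$$\sqrt n\,(m^2+n^4)+m^\omega+n^{2\omega}. \tag{1.2}$$

For $m=\Theta(n^2)$ the second bound is $m^\omega+m^{9/4}$. Recent preprints give a barrier of Lee–Sidford type for SDO [18] and the exponent $13/4$ for dense problems with $m=\Theta(n)$ [17]. For sparse problems such as the maximum cut relaxation, the best high-accuracy bound known to us is the classical $n^{\omega+1/2}$. It is known that one can take $\omega=2.372$ [20], and a recent preprint [15] gives every $\omega>9/4$.

The work closest to ours is due to Jiang, Kyng and Zöcklein [12], who solve LO problems in matrix multiplication time for every $\omega$. They freeze the projection during a long step, describe the next center by a fixed-point equation, and solve this equation by coordinate mirror descent. We take the frozen equation and the use of stochastic mirror descent from their paper. Their sampling rule and data structures act on individual coordinates. In SDO the corresponding objects are eigenvectors, which change in every step.

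In this paper we parametrize the right-hand side by a symmetric matrix $U$, which represents the exactly centered pair $(e^U,e^{-U})$, as in Permenter's geodesic method [16]. The identity $\|p_v\|=\|q_v\|$ of [5, 6] then controls a stochastic iteration for $U$. An average of the resulting right-hand sides gives a long full step which preserves the lower bound $\frac12$ of [6]. The fixed-point equation never has to be solved accurately, and the estimates may be very noisy. Two different estimators lead to the following results. Both concern the expected number of exact real operations from a well-centered starting point.

* For arbitrary data, halving the gap costs $\tilde O(m^{\omega-1}n^2+n^4)$ (Theorem 6.2). The first term is the cost of forming a single Newton system by square matrix products. For $m=\Theta(n^2)$ we obtain $\tilde O(m^\omega)$ for every $\omega$. For $m=n^a$ with $\frac32<a<2$ the exponent is strictly smaller than in both (1.1) and (1.2), again for every $\omega$.
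* If the constraint matrices have $O(n)$ nonzero entries in total, halving the gap costs $n^{\max\{(\omega+3)/2,\ \omega+0.34\}+o(1)}$ (Corollary 6.4). With the bound of [15] the exponent decreases from $2.75$ to $2.625$.

Section 2 describes the problem and the neighbourhood of the central path. Section 3 introduces the search directions, and Section 4 states the algorithm. Its convergence is proved in Section 5. Section 6 constructs the two estimators and counts the operations, and Section 7 concludes.

We use the following notation. The space $\mathbb S^n$ of real symmetric matrices, $n\ge3$, carries the inner product $\langle X,S\rangle=\operatorname{tr}(XS)$. The Frobenius norm is $\|X\|$, the spectral norm is $\|X\|_\infty$, and $\succeq$ is the semidefinite order. Logarithms are natural, and $\tilde O$ hides powers of $\log n$. The number $\omega\in(2,3]$ is any exponent for which matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. As is customary for SDO, we charge $\tilde O(n^\omega)$ operations for the spectral decomposition of an explicitly given matrix in $\mathbb S^n$, and hence for its square root, exponential or logarithm. We do not study bit complexity.

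## 2 The SDO problem

Let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent, $C\in\mathbb S^n$ and $b\in\mathbb R^m$. We consider the pair

$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ 1\le i\le m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

The duality gap of a feasible triple $(X,y,S)$ is $\langle X,S\rangle$. The $\mu$-center is the feasible triple with $XS=\mu I$.

Let $(X,y,S)$ be strictly feasible and $\mu>0$. The Nesterov–Todd scaling matrix [14] is

$$W=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}.$$

It satisfies $WSW=X$, so we may define

$$V=\frac{1}{\sqrt\mu}W^{-1/2}XW^{-1/2}=\frac1{\sqrt\mu}W^{1/2}SW^{1/2}.$$

The matrices $V^2$ and $XS/\mu$ are similar. We measure proximity by

$$\Psi(V)=\|V\|^2-n-2\log\det V.$$

Since $t^2-1-2\log t\ge(t-1)^2$, we have

$$\|I-V\|^2\le\Psi(V).\tag{2.1}$$

For an integer $1\le\rho\le n$, let $\mathcal N(\rho)$ be the set of quadruples $(X,y,S,\mu)$ such that $(X,y,S)$ is strictly feasible and

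$$V\succeq\tfrac12I,\qquad \Psi(V)\le\rho.$$

We assume that a starting point $(X^0,y^0,S^0,\mu^0)\in\mathcal N(\rho)$ is given.

Such a point is explicit if $I$ is primal feasible and lies in the span of the $A_i$, as in the maximum cut relaxation. Take $X^0=I$ and $S^0=C+\mu^0I$ with $\mu^0>2\|C\|$. The eigenvalues of $V^2$ are $1+t_i$ with $\sum t_i^2\le\frac14$. Hence $V\succeq\frac12I$ and $\Psi(V)=\sum(t_i-\log(1+t_i))\le\frac14$.

Other problems can be brought into this form by the usual penalty construction. Scale $b$ so that (P) has an optimal solution of trace at most $n$. Increase the order by two, with new diagonal entries $\xi$ and $\xi'$, and minimize $\langle C,X\rangle+\kappa\xi$ subject to

$$\langle A_i,X\rangle+\xi(b_i-\operatorname{tr}A_i)=b_i,\qquad \operatorname{tr}X+\xi+\xi'=n+2.$$

In an $\epsilon$-optimal solution, $\langle C,X\rangle$ exceeds the optimum of (P) by at most $\epsilon$, and $\xi\le(2(n+2)\|C\|_\infty+\epsilon)/\kappa$. The penalty $\kappa$ enters our bounds only through $\log\mu^0$.

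## 3 Search directions

Put $\bar A_i=W^{1/2}A_iW^{1/2}/\sqrt\mu$. For a right-hand side $P_V\in\mathbb S^n$ the scaled Newton system is

$$\begin{aligned}\langle\bar A_i,D_X\rangle&=0,\quad 1\le i\le m,\\ \sum_i\Delta y_i\bar A_i+D_S&=0,\\ D_X+D_S&=P_V.\end{aligned}\tag{3.1}$$

The full-Newton step is

$$X_+=\sqrt\mu\,W^{1/2}(V+D_X)W^{1/2},\quad y_+=y+\Delta y,\quad S_+=\sqrt\mu\,W^{-1/2}(V+D_S)W^{-1/2}.\tag{3.2}$$

It satisfies the equality constraints of (P) and (D) for every $P_V$.

Let $\Pi$ be the orthogonal projection onto the span of the $\bar A_i$, and let $\mathcal Q=\mathrm{id}-2\Pi$. Then $\mathcal Q$ is a self-adjoint isometry, and

$$D_X=\frac{P_V+\mathcal QP_V}2,\qquad D_S=\frac{P_V-\mathcal QP_V}2.\tag{3.3}$$

Since $D_X$ and $D_S$ are orthogonal,

$$\langle V+D_X,V+D_S\rangle=\|V\|^2+\langle V,P_V\rangle.\tag{3.4}$$

The function $\varphi(t)=\sqrt t$ leads to $P_V=2(I-V)$, and $\varphi(t)=t-\sqrt t$ leads to $P_V=2(V-V^2)(2V-I)^{-1}$. We ask instead which right-hand side reaches the center exactly. This happens when $V+D_X=e^U$ and $V+D_S=e^{-U}$ for some $U\in\mathbb S^n$. Taking the sum and the difference of these equations, we are led to define

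$$P(U)=2(\cosh U-V),\qquad R(U)=\mathcal QP(U)-2\sinh U.\tag{3.5}$$

Thus $P(0)$ gives the square root direction, and $P(U)$ leads to the center if $R(U)=0$. The latter equation is a matrix version of the fixed-point equation in [12]. We shall also use

$$F(U)=\operatorname{tr}(\cosh U-I),\qquad \Lambda(U)=\|I-V\|^2-2\langle V,\cosh U-I\rangle.$$

## 4 A new primal-dual algorithm

Repeated exact evaluation of $R(U)$ would be too expensive, so we work with random estimates. For an integer $\beta\ge1$ let

$$\tau=\lceil2000\log n\rceil,\qquad\Gamma=36\tau\rho,\qquad\eta=\frac1{64\beta\Gamma},\qquad T=\frac\tau\eta=2304\beta\rho\tau^2.\tag{4.1}$$

A *sampler* is a randomized procedure which, given $U$, returns two matrices $\hat P,\hat R\in\mathbb S^n$. Each call uses fresh random bits. The sampler is *$\beta$-accurate* if, for every $U$ with $F(U)\le\Gamma$,

$$\|\mathbb E\hat P-P(U)\|\le\eta,\qquad\|\mathbb E\hat R-R(U)\|\le\eta,\tag{4.2}$$

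$$\mathbb E\|\hat P-\mathbb E\hat P\|^2\le\rho,\qquad\mathbb E\Big(\|\hat R\|_\infty^2+\frac{\|\hat R\|^2}\rho\Big)\le\beta\big(\|R(U)\|^2+\rho\big).\tag{4.3}$$

The algorithm is given in Fig. 1. We call one execution of the repeat loop a *trial*. The update of $U$ is a stochastic mirror descent step with the hyperbolic mirror map of [9].

---

**Primal-dual interior-point algorithm for SDO**

Let $1\le\rho\le n$ be an integer, $\theta=\frac1{20}\sqrt{\rho/n}$, $(X^0,y^0,S^0,\mu^0)\in\mathcal N(\rho)$ and $0<\epsilon<n\mu^0$.

**begin**
  $(X,y,S,\mu):=(X^0,y^0,S^0,\mu^0)$;
  **while** $\langle X,S\rangle>\epsilon$ **do begin**
    compute $W$ and $V$;
    **repeat**
      construct a sampler; $U_0:=0$;
      **for** $t:=0$ **to** $T-1$ **do**
        sample $(\hat P_t,\hat R_t)$ at $U_t$ and put $U_{t+1}:=U_t+\eta\hat R_t$;
      $P_V:=\frac1{2T}\sum_{t<T}\hat P_t$;
      compute $(X_+,y_+,S_+)$ from (3.1) and (3.2);
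    **until** $(X_+,y_+,S_+,(1-\theta)\mu)\in\mathcal N(\rho)$;
    $(X,y,S,\mu):=(X_+,y_+,S_+,(1-\theta)\mu)$;
  **end**
**end.**

**Fig. 1** Primal-dual interior-point algorithm for SDO

---

## 5 Convergence analysis

In Lemmas 5.1–5.6 we fix $(X,y,S,\mu)\in\mathcal N(\rho)$. The first lemma is the basis of the analysis. It shows that the same quantity $\Lambda(U)$ governs both the growth of $F$ along $R(U)$ and the duality gap after the step.

**Lemma 5.1** *For every $U\in\mathbb S^n$ we have $\Lambda(U)\le\rho$ and*

$$\langle\sinh U,R(U)\rangle=\Lambda(U)-\tfrac14\|R(U)\|^2,\tag{5.1}$$

$$\|V\|^2+\langle V,P(U)\rangle=n-\Lambda(U).\tag{5.2}$$

*Proof* The inequality follows from (2.1), because $V$ and $\cosh U-I$ are positive semidefinite. Expanding the definition gives

$$\Lambda(U)=n+\|V\|^2-2\langle V,\cosh U\rangle,$$

which is (5.2). Since $\cosh^2U-\sinh^2U=I$, it also gives $\|P(U)\|^2-4\|\sinh U\|^2=4\Lambda(U)$. On the other hand,

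$$\|P(U)\|^2=\|\mathcal QP(U)\|^2=4\|\sinh U\|^2+4\langle\sinh U,R(U)\rangle+\|R(U)\|^2.$$

Comparing the two expressions proves (5.1). □

For matrices $U_0,\dots,U_{T-1}$, let $\bar P$, $\bar R$ and $\bar\Lambda$ be the arithmetic means of $P(U_t)$, $R(U_t)$ and $\Lambda(U_t)$. The next lemma shows that feasibility of the full step requires only the mean residual to be small.

**Lemma 5.2** *Let $P_V=\frac12(\bar P+E)$ with $E\in\mathbb S^n$, and suppose that*

$$\|\bar R\|_\infty\le\frac15,\qquad\|\bar R\|\le\frac{\sqrt\rho}5,\qquad\bar\Lambda\ge-\frac\rho2,\qquad\|E\|\le\frac1{100}.\tag{5.3}$$

*Then the full-Newton step is strictly feasible. The scaled matrix $V_+$ of $(X_+,S_+,\mu)$ satisfies $V_+\succeq\frac23I$ and $\Psi(V_+)\le\frac56\rho$.*

*Proof* Let $\bar X$ and $\bar S$ be the means of $e^{U_t}$ and $e^{-U_t}$. Inversion is operator convex, so $\bar S\succeq\bar X^{-1}$. By (3.5),

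$$\bar P=\bar X+\bar S-2V,\qquad\mathcal Q\bar P=\bar X-\bar S+\bar R.$$

Hence (3.3) yields

$$\tilde X:=V+D_X=\frac{(V+H_X)+\bar X}2,\qquad\tilde S:=V+D_S=\frac{(V+H_S)+\bar S}2,$$

where $H_X=E-\Pi E+\bar R/2$ and $H_S=\Pi E-\bar R/2$. We have $H_X+H_S=E$. Both matrices have spectral norm at most $0.11$ and Frobenius norm at most $0.11\sqrt\rho$.

Since $V\succeq\frac12I$, it follows that

$$\tilde X\succeq Y:=\tfrac12\big(\tfrac13I+\bar X\big),\qquad\tilde S\succeq\tfrac12\big(\tfrac13I+\bar X^{-1}\big).$$

This proves strict feasibility. The inequality $(\frac13+t)(\frac13+\frac1t)\ge\frac{16}9$ for $t>0$ gives

$$\tilde S\succeq\tfrac49Y^{-1}\succeq\tfrac49\tilde X^{-1}.$$

The matrices $V_+^2$ and $\tilde X\tilde S$ are similar. Therefore $V_+\succeq\frac23I$, and

$$\Psi(V_+)=\langle\tilde X,\tilde S\rangle-n-\log\det\tilde X-\log\det\tilde S.$$

From (3.4) and (5.2),

$$2\langle\tilde X,\tilde S\rangle=\|V\|^2+n-\bar\Lambda+\langle V,E\rangle.$$

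Concavity of $\log\det$, together with $\det\bar X\det\bar S\ge1$, gives

$$2\log\det\tilde X+2\log\det\tilde S\ge\log\det(V+H_X)+\log\det(V+H_S).$$

For $H\in\{H_X,H_S\}$, the matrix $V^{-1/2}HV^{-1/2}$ has spectral norm at most $0.22$ and Frobenius norm at most $2\|H\|$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain

$$\log\det(V+H)\ge\log\det V+\langle V^{-1},H\rangle-4\|H\|^2.$$

Finally, $V\succeq\frac12I$ and (2.1) imply $\|V-V^{-1}\|\le3\|V-I\|\le3\sqrt\rho$. Combining these estimates,

$$\begin{aligned}2\Psi(V_+)&\le\Psi(V)-\bar\Lambda+\langle V-V^{-1},E\rangle+4\|H_X\|^2+4\|H_S\|^2\\&\le(1+0.5+0.03+0.0968)\rho<\tfrac53\rho.\end{aligned}$$

This proves the lemma. □

We now consider the update of the barrier parameter.

**Lemma 5.3** *Under the assumptions of Lemma 5.2, with $\theta=\frac1{20}\sqrt{\rho/n}$, we have $(X_+,y_+,S_+,(1-\theta)\mu)\in\mathcal N(\rho)$.*

*Proof* The new scaled matrix is $V_\sharp=V_+/\sqrt{1-\theta}\succeq\frac12I$. By (2.1), $\|V_+\|\le\sqrt n+\sqrt\rho$, so $\|V_+\|^2-n\le3\sqrt{n\rho}$. Using $\log(1-\theta)\le-\theta$ and $\theta\le\frac1{20}$, we get

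$$\begin{aligned}\Psi(V_\sharp)&=\Psi(V_+)+\frac\theta{1-\theta}\|V_+\|^2+n\log(1-\theta)\\&\le\frac56\rho+\frac{3\theta\sqrt{n\rho}+n\theta^2}{1-\theta}\le\Big(\frac56+\frac{61}{380}\Big)\rho<\rho.\end{aligned}$$

This proves the lemma. □

It remains to show that a trial achieves (5.3) with constant probability. We need two auxiliary estimates.

**Lemma 5.4** *Let $U,H\in\mathbb S^n$. Then*

$$|\langle\sinh U,H\rangle|\le F(U)\|H\|_\infty+\sqrt{2F(U)}\,\|H\|.\tag{5.4}$$

*Moreover, put*

$$\Delta(U,H)=\langle\sinh U,H\rangle+4F(U)\|H\|_\infty^2+4\|H\|^2.$$

*If $\|H\|_\infty\le1$, then $F(U+H)\le F(U)+\Delta(U,H)$. If $\|H\|_\infty>1$, then $\Delta(U,H)\ge0$.*

*Proof* Write

$$\sinh t=\operatorname{sgn}(t)(\cosh t-1)+\operatorname{sgn}(t)(1-e^{-|t|}).$$

Applied to $U$, the first term has trace norm $F(U)$. The second has Frobenius norm at most $\|U\|\le\sqrt{2F(U)}$. This proves (5.4). If $\|H\|_\infty>1$, the right-hand side of (5.4) is at most $2F(U)\|H\|_\infty^2+\frac12\|H\|^2$, so $\Delta(U,H)\ge0$.

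Now let $\|H\|_\infty\le1$ and $g(s)=F(U+sH)$. By (5.4), $g'\le2g+\frac12\|H\|^2$. Gronwall's inequality gives

$$g(s)\le8g(0)+2\|H\|^2,\qquad0\le s\le1.$$

In an eigenbasis of $U+sH$ with eigenvalues $\lambda_i$, we have $g''(s)=\sum_{i,j}c_{ij}H_{ij}^2$, where $c_{ij}$ is the divided difference of $\sinh$ at $\lambda_i,\lambda_j$. This is the mean value of $\cosh$ between the two points, so convexity gives $c_{ij}\le\frac12(\cosh\lambda_i+\cosh\lambda_j)$. Thus

$$g''(s)\le\langle\cosh(U+sH),H^2\rangle\le\|H\|^2+g(s)\|H\|_\infty^2\le8g(0)\|H\|_\infty^2+3\|H\|^2.$$

Taylor's formula completes the proof. □

Below, $\mathbb E_t$ denotes expectation conditional on everything generated before step $t$. The following inequality is a standard consequence of [4].

**Lemma 5.5** *For a finite sequence of square integrable random matrices $Y_t\in\mathbb S^n$, where $Y_t$ is generated in step $t$,*

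$$\mathbb E\Big\|\sum_t(Y_t-\mathbb E_tY_t)\Big\|_\infty^2\le24\log n\sum_t\mathbb E\|Y_t\|_\infty^2.$$

*Proof* Let $\|\cdot\|_q$ be the Schatten norm with $q=2\log n\ge2$. By [4],

$$\|Z+Y\|_q^2+\|Z-Y\|_q^2\le2\|Z\|_q^2+2(q-1)\|Y\|_q^2.$$

Hence $s\mapsto\|Z+sY\|_q^2-(q-1)s^2\|Y\|_q^2$ is concave, and so

$$\|Z+Y\|_q^2\le\|Z\|_q^2+\langle\nabla\|Z\|_q^2,Y\rangle+(q-1)\|Y\|_q^2.$$

Apply this to successive partial sums. The linear terms have expectation zero. The claim follows from $\|Y\|_\infty^2\le\|Y\|_q^2\le3\|Y\|_\infty^2$ and $\mathbb E\|Y_t-\mathbb E_tY_t\|_\infty^2\le4\mathbb E\|Y_t\|_\infty^2$. □

We can now analyse a trial.

**Lemma 5.6** *If the sampler is $\beta$-accurate, then with probability at least $\frac18$ the trial satisfies (5.3), where $E=\frac1T\sum_{t<T}\hat P_t-\bar P$.*

*Proof* Write $R_t=R(U_t)$, $\Lambda_t=\Lambda(U_t)$ and

$$\gamma_t=\|\hat R_t\|_\infty^2+\|\hat R_t\|^2/\rho.$$

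Call an index $t\ge1$ *bad* if $F(U_t)>\Gamma$ or $\|U_t-U_{t-1}\|_\infty>1$. Let $\zeta$ be the first bad index, with $\zeta=T$ if there is none. The event $t<\zeta$ is determined before step $t$, and on this event (4.2) and (4.3) apply at $U_t$.

Put $F_*=F(U_\zeta)$ if $\|U_\zeta-U_{\zeta-1}\|_\infty\le1$, and $F_*=F(U_{\zeta-1})$ otherwise. Since $F(U_0)=0$ and $\Gamma\ge\rho$, Lemma 5.4 gives

$$0\le F_*\le\sum_{t<\zeta}\big(\eta\langle\sinh U_t,\hat R_t\rangle+4\eta^2\Gamma\gamma_t\big).$$

By (4.2) and (5.4), the bias of $\hat R_t$ contributes at most $3\Gamma\eta^2\le\eta\rho/16$ to the conditional expectation of a summand. By (4.3), the last term contributes at most $\frac\eta{16}(\|R_t\|^2+\rho)$. Thus (5.1) bounds this conditional expectation by

$$\eta\Big(\Lambda_t-\frac18\|R_t\|^2+\frac\rho8\Big).$$

Summing and using $\eta\zeta\le\tau$, we obtain

$$\mathbb EF_*+\frac\eta8\,\mathbb E\sum_{t<\zeta}\|R_t\|^2+\eta\,\mathbb E\sum_{t<\zeta}(\rho-\Lambda_t)\le\frac98\tau\rho.\tag{5.5}$$

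All three random variables on the left are nonnegative. In particular, (4.3) gives

$$\eta^2\,\mathbb E\sum_{t<\zeta}\gamma_t\le10\eta\beta\tau\rho<\frac1{200}.\tag{5.6}$$

Consider the sums of martingale differences

$$\Xi_R=\eta\sum_{t<\zeta}(\hat R_t-\mathbb E_t\hat R_t),\qquad\Xi_P=\frac1T\sum_{t<\zeta}(\hat P_t-\mathbb E_t\hat P_t).$$

Orthogonality of martingale differences, Lemma 5.5, (4.3) and (5.6) yield

$$\mathbb E\|\Xi_R\|^2\le\frac\rho{200},\qquad\mathbb E\|\Xi_R\|_\infty^2\le\frac{24\log n}{200},\qquad\mathbb E\|\Xi_P\|^2\le\frac\rho T<10^{-9}.$$

We apply Markov's inequality to these bounds and to (5.5) and (5.6). The events

$$\eta\sum_{t<\zeta}(\rho-\Lambda_t)>\frac32\tau\rho,\qquad F_*>\Gamma,\qquad\|\Xi_R\|_\infty^2>4\log n$$

have probabilities at most $\frac34$, $\frac1{32}$ and $\frac3{100}$, respectively. Each of the events

$$\max_{t<\zeta}\eta\|\hat R_t\|_\infty>1,\qquad\|\Xi_R\|^2>\rho,\qquad\|\Xi_P\|>\frac1{200}$$

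has probability at most $\frac1{200}$. The sum of these six bounds is less than $\frac78$.

Suppose that none of the six events occurs. Then there is no bad index, so $\zeta=T$ and $F(U_T)\le\Gamma$. We immediately obtain $\bar\Lambda\ge-\rho/2$ and $\|E\|\le\|\Xi_P\|+\eta\le\frac1{100}$. By the update rule and (4.2),

$$\Big\|\bar R-\frac{U_T-\Xi_R}\tau\Big\|\le\eta.$$

From $F(U_T)\le\Gamma$ we have $\|U_T\|\le\sqrt{72\tau\rho}$ and $\|U_T\|_\infty\le\log(2\Gamma+2)\le\log(74\tau n)$. Since $\tau\ge2000\log n$,

$$\|\bar R\|\le\sqrt\rho\Big(\sqrt{\frac{72}\tau}+\frac1\tau+\eta\Big)\le\frac{\sqrt\rho}5,\qquad\|\bar R\|_\infty\le\frac{\log(74\tau n)+2\sqrt{\log n}}\tau+\eta\le\frac15.$$

This proves (5.3). □

From now on we write

$$L=\log\frac{4n\mu^0}\epsilon.$$

**Theorem 5.7** *Let $(X^0,y^0,S^0,\mu^0)\in\mathcal N(\rho)$. Suppose that in each trial, conditional on the past, the constructed sampler is $\beta$-accurate with probability at least $\frac12$. Then with probability one the algorithm in Fig. 1 returns a strictly feasible triple with $\langle X,S\rangle\le\epsilon$ after at most*

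$$\big\lceil20\sqrt{n/\rho}\,L\big\rceil$$

*iterations. Each iteration uses one coefficient matrix and at most $16$ trials in expectation. Each trial makes $O(\beta\rho\log^2n)$ calls to the sampler.*

*Proof* By Lemmas 5.2, 5.3 and 5.6, a trial is accepted with conditional probability at least $\frac1{16}$. Every accepted point belongs to $\mathcal N(\rho)$. After $k$ iterations, (2.1) therefore gives

$$\langle X,S\rangle=\mu\|V\|^2\le4n(1-\theta)^k\mu^0.$$

This is at most $\epsilon$ once $k\theta\ge L$. □

## 6 Arithmetic complexity

Computing $W$ and $V$, forming the step (3.2) from a solution of (3.1), and testing it cost $\tilde O(n^\omega)$ operations. We now give two samplers and count the remaining work.

### Dense problems

Let $N=n(n+1)/2$, and identify $\mathbb S^n$ isometrically with $\mathbb R^N$. We estimate $R(U)$ from only $n$ of its linear measurements. The measuring matrices have small spectral norm, which makes the estimate useful for every position of the eigenvectors of $U$. Their construction combines a tree of QR decompositions [8] with a randomized Hadamard transform [1].

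**Lemma 6.1** *Let $N'$ be the power of two with $N\le N'<2N$. In $\tilde O(m^{\omega-1}n^2+n^4)$ operations one can compute random matrices $G_j\in\mathbb S^n$ and their images $\mathcal QG_j$, $1\le j\le N'$, such that*

$$\|G_j\|^2=N,\qquad\frac1{N'}\sum_j\langle G_j,Y\rangle G_j=Y\quad\text{for all }Y\in\mathbb S^n.\tag{6.1}$$

*With probability at least $\frac12$ they also satisfy*

$$\max_j\|G_j\|_\infty^2\le7n\log n.\tag{6.2}$$

*After this computation, system (3.1) can be solved in $O(n^4)$ operations.*

*Proof* Forming all the $\bar A_i$ costs $O(mn^\omega)$. This is $O(m^{\omega-1}n^2)$ if $m\ge n$, and $O(n^4)$ otherwise.

For a $k\times m$ matrix with $k\ge m$, we compute a QR decomposition with an explicit $k\times k$ orthogonal factor as follows. If $k\le2m$, this takes $\tilde O(m^\omega)$ operations [7]. Otherwise, split the rows into two nearly equal parts and decompose both recursively. Stack the two triangular factors and decompose this $2m\times m$ matrix. Then multiply the corresponding $2m$ columns of the two orthogonal factors, extended by zeros, by the new orthogonal factor. Apart from the recursive calls, this costs $\tilde O(km^{\omega-1})$ operations and $O(k^2)$ for copying. For $k=N$ the total is $\tilde O(Nm^{\omega-1}+N^2)$.

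Apply this to the matrix with columns $\bar A_i$. We obtain an orthonormal basis $B_1,\dots,B_N$ of $\mathbb S^n$ with $\mathcal QB_i=-B_i$ for $i\le m$ and $\mathcal QB_i=B_i$ for $i>m$. This basis and the triangular factor solve (3.1) in $O(N^2)$ operations.

Let $(h_{ij})$ be the Walsh–Hadamard matrix of order $N'$, with entries $\pm1$. Choose independent random signs $\sigma_i$ and put

$$G_j=\sum_{i=1}^N\sigma_ih_{ij}B_i.$$

Fast Hadamard transforms produce all $G_j$ and $\mathcal QG_j$ in $O(N^2\log N)$ operations. Orthonormality of the $B_i$ and orthogonality of the Hadamard rows give (6.1).

The sum $\sum_iB_i^2$ does not depend on the orthonormal basis, and the standard basis shows that it equals $\frac{n+1}2I$. The tail bound for matrix Rademacher series [19] therefore gives

$$\Pr(\|G_j\|_\infty\ge t)\le2n\exp\Big(-\frac{t^2}{2\|\sum_iB_i^2\|_\infty}\Big)=2n\exp\Big(-\frac{t^2}{n+1}\Big).$$

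Take $t^2=5(n+1)\log n\le7n\log n$. A union bound shows that (6.2) fails with probability at most $2(n+1)/n^3<\frac12$. □

**Theorem 6.2** *Given a starting point in $\mathcal N(n)$, the algorithm with $\rho=n$ and $\theta=\frac1{20}$ finds a strictly feasible triple with $\langle X,S\rangle\le\epsilon$ in at most $\lceil20L\rceil$ iterations. It can be implemented with an expected number of*

$$\tilde O\big((m^{\omega-1}n^2+n^4)L\big)$$

*operations. If $m=\Theta(n^2)$, this is $\tilde O(m^\omega L)$.*

*Proof* In each trial apply Lemma 6.1 with fresh signs. Given $U$, choose independent uniform indices $j_1,\dots,j_n$ and return

$$\hat P=P(U),\qquad\hat R=\frac1n\sum_{k=1}^n\langle G_{j_k},R(U)\rangle G_{j_k}.$$

Since $\mathcal Q$ is self-adjoint,

$$\langle G_j,R(U)\rangle=\langle\mathcal QG_j,P(U)\rangle-2\langle G_j,\sinh U\rangle.$$

Once $\cosh U$ and $\sinh U$ are known, each measurement costs $O(n^2)$ operations. A call to the sampler thus costs $\tilde O(n^3)$.

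Write $R=R(U)$. By (6.1), $\mathbb E\hat R=R$ and $\mathbb E\langle G_{j_k},R\rangle^2=\|R\|^2$. Hence

$$\mathbb E\|\hat R\|^2\le\Big(1+\frac Nn\Big)\|R\|^2\le n\|R\|^2.$$

If (6.2) holds, Lemma 5.5 gives $\mathbb E\|\hat R-R\|_\infty^2\le168\log^2n\,\|R\|^2$, and so

$$\mathbb E\|\hat R\|_\infty^2\le(2+336\log^2n)\|R\|^2.$$

Thus, with probability at least $\frac12$, the sampler is $\beta$-accurate for $\beta=\lceil339\log^2n\rceil$. A trial makes $O(n\log^4n)$ calls, at a total cost of $\tilde O(n^4)$. The claim follows from Lemma 6.1 and Theorem 5.7. □

### Sparse problems

Let $z$ be the total number of nonzero entries of $A_1,\dots,A_m$. The matrix $C$ may be dense. The coefficient matrix of the normal equations is

$$M=\big(\langle\bar A_i,\bar A_j\rangle\big)_{i,j}=\frac1\mu\big(\operatorname{tr}(A_iWA_jW)\big)_{i,j}.$$

Let $\mathcal T\ge n^\omega+m^2+z$ bound the cost of forming and inverting $M$. Expanding the traces over the nonzero entries shows that one can take

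$$\mathcal T=O(z^2+m^\omega+n^\omega).\tag{6.3}$$

When $\rho$ is small, the nonlinear parts of $P(U)$ and $\sinh U$ have small trace norm. We estimate them by matrices of low rank, in the spirit of the sketched matrix exponentials of Arora and Kale [3]. We use the fact that, for $l=O(n^{0.321})$, an $n\times n$ by $n\times l$ product and an $n\times l$ by $l\times n$ product each cost $n^{2+o(1)}$ operations [20].

**Theorem 6.3** *Let $\rho$ be an integer with $1\le\rho\le n^{0.32}$. Given a starting point in $\mathcal N(\rho)$, the algorithm can be implemented so that it finds a strictly feasible triple with $\langle X,S\rangle\le\epsilon$ in an expected number of at most*

$$n^{o(1)}\sqrt{\frac n\rho}\,\Big(\mathcal T+\rho\,(z+m^2+n^2)\Big)L$$

*operations.*

*Proof* Define the entire functions

$$f(t)=2\sinh\frac t2,\qquad g(t)=2\cosh\frac t2-2,\qquad h(t)=\frac{2f(t)}t-2.$$

They satisfy

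$$2\cosh t=2+f(t)^2,\qquad2\sinh t=2t+f(t)g(t)+t\,h(t).\tag{6.4}$$

For real $t$ we have $0\le h(t)\le g(t)\le|f(t)|$ and $|t|\le|f(t)|$. Consequently, if $F(U)\le\Gamma$, each of the matrices $U$, $f(U)$, $g(U)$ and $h(U)$ has squared Frobenius norm at most $2\Gamma$. In that case also $\|U\|_\infty\le\log(2\Gamma+2)=O(\log n)$.

Take $\beta=4$. The $j$-th Taylor coefficients of $f$, $g$ and $h$ are at most $2/j!$ in absolute value, and $\Gamma$ and $1/\eta$ are polynomially bounded in $n$. Hence there are Taylor polynomials $\tilde f,\tilde g,\tilde h$ of degree $O(\log n)$ with the following properties whenever $F(U)\le\Gamma$. Their values at $U$ have squared Frobenius norm at most $3\Gamma$. Substituting them changes each of $f(U)^2$, $f(U)g(U)$ and $Uh(U)$ by at most $\eta/3$ in the Frobenius norm.

Let $l=243\Gamma^2/\rho=O(\rho\log^2n)$. The sampler draws an $n\times l$ matrix $G$ of independent random signs. With $Z=GG^T/l$ and $\operatorname{sym}(Y)=(Y+Y^T)/2$, it returns

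$$\begin{aligned}\hat P&=2(I-V)+\tilde f(U)Z\tilde f(U),\\ \hat R&=\mathcal Q\hat P-2U-\operatorname{sym}\big(\tilde f(U)Z\tilde g(U)+UZ\tilde h(U)\big).\end{aligned}\tag{6.5}$$

Since $\mathbb EZ=I$, condition (4.2) follows from (6.4).

For a random sign vector $w$ and $B\in\mathbb S^n$ we have $\mathbb E\|Bw\|^4\le3\|B\|^4$. By the Cauchy–Schwarz inequality and independence of the columns of $G$,

$$\mathbb E\|BZB'-BB'\|^2\le\frac3l\|B\|^2\|B'\|^2\qquad(B,B'\in\mathbb S^n).$$

Each of the three random products in (6.5) therefore has variance at most $27\Gamma^2/l=\rho/9$. Neither $\mathcal Q$ nor $\operatorname{sym}$ increases the Frobenius norm, so both $\hat P$ and $\hat R$ have variance at most $\rho$. Thus

$$\mathbb E\|\hat R\|^2\le(\|R(U)\|+\eta)^2+\rho\le2(\|R(U)\|^2+\rho).$$

As $\|\hat R\|_\infty\le\|\hat R\|$ and $\rho\ge1$, condition (4.3) holds with $\beta=4$.

It remains to implement a call without multiplying two $n\times n$ matrices. At the beginning of an iteration compute $W^{1/2}$, $M^{-1}$ and $\mathcal Q(I-V)$, in $\tilde O(\mathcal T)$ operations. Store $U$ implicitly as

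$$U=K+\sum_i u_i\bar A_i=K+\frac1{\sqrt\mu}W^{1/2}\Big(\sum_iu_iA_i\Big)W^{1/2},\tag{6.6}$$

where $K\in\mathbb S^n$ and $u\in\mathbb R^m$ are explicit. The inner sum is formed in $O(z+n^2)$ operations. Multiplying $U$ by an $n\times l$ matrix then requires four rectangular products. By Horner's rule we obtain

$$Y=\tilde f(U)G,\qquad\tilde g(U)G,\qquad\tilde h(U)G,\qquad UG$$

in $n^{2+o(1)}$ further operations. The three random products in (6.5) are formed explicitly from these factors at the same cost. Moreover,

$$\langle\bar A_i,YY^T\rangle=\frac1{\sqrt\mu}\big\langle A_i,(W^{1/2}Y)(W^{1/2}Y)^T\big\rangle.$$

Multiplying the vector of these $m$ numbers by $M^{-1}$ gives the coefficients of $\Pi(YY^T)$ with respect to the $\bar A_i$. Hence $\hat P$ is obtained explicitly, while $\hat R$ and $U+\eta\hat R$ are obtained in the form (6.6).

One call and the subsequent update thus cost $O(z+m^2)+n^{2+o(1)}$ operations. A trial makes $O(\rho\log^2n)$ calls, and its final Newton step costs $\tilde O(\mathcal T)$. Theorem 5.7 completes the proof. □

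**Corollary 6.4** *Suppose that $z=O(n)$ and that a starting point in $\mathcal N(1)$ is given. Then a strictly feasible triple with $\langle X,S\rangle\le\epsilon$ can be found in an expected number of at most*

$$n^{\max\{(\omega+3)/2,\ \omega+0.34\}+o(1)}\,L$$

*operations. This applies, in particular, to the maximum cut relaxation of any weighted graph on $n$ vertices.*

*Proof* Since $m\le z$, (6.3) gives $\mathcal T=O(n^\omega)$. Apply Theorem 6.3 with $\rho=\lfloor n^{\min\{\omega-2,\ 0.32\}}\rfloor$. The maximum cut relaxation has the constraints $X_{ii}=1$, so $z=n$, and Section 2 provides a starting point. □

Table 1 compares the exponents of $n$ in the cost of halving the gap. The earlier value is the better of (1.1) and (1.2) for dense problems, and $\omega+\frac12$ for sparse problems. The last column describes the hypothetical case in which every $\omega>2$ is admissible.

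**Table 1** Earlier exponent / exponent obtained here

| Problem | $\omega=2.372$ | $\omega\to9/4$ | $\omega\to2$ |
|---|---|---|---|
| Dense, $m=n^{7/4}$ | 4.651 / 4.401 | 4.4375 / 4.1875 | 4.25 / 4 |
| Dense, $m=\Theta(n^2)$ | 4.744 / 4.744 | 4.5 / 4.5 | 4.5 / 4 |
| Sparse, $z=O(n)$ | 2.872 / 2.712 | 2.75 / 2.625 | 2.5 / 2.5 |

## 7 Conclusion

We have shown that a suitable right-hand side allows full-Newton steps for SDO with a constant update parameter. For dense data, computing it costs one factorization and $\tilde O(n^4)$ further operations in expectation. This gives matrix multiplication time for problems with $\Theta(n^2)$ constraints. With a smaller update parameter and an estimator of low rank, the same algorithm improves the exponent $\omega+\frac12$ for problems whose constraints have $O(n)$ nonzero entries.

The results concern exact arithmetic, the constants were chosen for ease of proof, and we make no claim about practical performance. We obtain no improvement over (1.1) for dense problems with $m\le n^{3/2}$. It remains open whether the term $n^4$ in Theorem 6.2 can be replaced by $mn^\omega$.
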